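# Long Steps Remove the Speed–Accuracy Dilemma of Penalized Distributed Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse regression over a mesh network can be decentralized by adding a quadratic consensus penalty to the local LASSO losses and running the proximal gradient method. Ji, Scutari, Sun and Honnappa showed that this attains the centralized error $O(s\log d/N)$ in a number of rounds proportional to the dimension $d$. They claimed that penalty methods cannot avoid the factor $d$, because they never mix gradients. We disprove this claim. With a periodic stepsize schedule, common to all agents and chosen before seeing the data, the same iteration follows the centralized proximal gradient trajectory to arbitrary precision. One centralized step costs at most $2m$ rounds on any connected network of $m$ agents, regardless of the dimension and the local sample size. Conversely, on typical Gaussian data with $m\gtrsim\log d$ agents and $n$ samples per agent, every constant stepsize requires $\Omega(d/(n\sqrt{\log d}))$ rounds. This lower bound also holds for the gradient-corrected methods PG-EXTRA and NIDS. Gradient correction is therefore neither necessary nor sufficient for a dimension-free rate.

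## 1 Introduction

Each of $m\ge2$ agents in a connected network observes
$$y_i=X_i\theta^*+w_i,\qquad X_i\in\mathbb R^{n\times d},\tag{1}$$
where $\theta^*$ is $s$-sparse. The dimension $d$ may far exceed the total sample size $N=mn$. Write $f_i(\theta)=\|y_i-X_i\theta\|^2/(2n)$ and $F=\frac1m\sum_if_i$. The centralized LASSO minimizes $F+\lambda\|\cdot\|_1$. Ji et al. (2023a) study its penalized relaxation
$$\min_{\boldsymbol\theta\in\mathbb R^{md}}\ \sum_{i=1}^mf_i(\theta_i)+\frac1{2\gamma}\boldsymbol\theta^\top V\boldsymbol\theta+\lambda\|\boldsymbol\theta\|_1,\qquad V=(I-W)\otimes I_d,\tag{2}$$
where $W$ is a gossip matrix. Let $S_a$ denote soft-thresholding at level $a$. The proximal gradient method for (2) is
$$\theta_i^{t+1}=S_{\beta_t\lambda}\Big(\theta_i^t-\beta_t\nabla f_i(\theta_i^t)-\frac{\beta_t}{\gamma}\sum_jw_{ij}(\theta_i^t-\theta_j^t)\Big),\qquad\theta_i^0=0.\tag{3}$$
Each agent keeps one vector and sends it to its neighbors once per round.

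### 1.1 Challenges and open problems

Ji et al. (2023a) analyze (3) with a constant stepsize and an auxiliary $\ell_1$-ball constraint, which we omit. Centralized accuracy calls for a small $\gamma$, and their bound on the number of rounds then grows linearly in $d$. They call this the speed–accuracy dilemma.

Their conclusion claims that this cost is unavoidable for penalty methods, which average iterates and never gradients. Maros et al. (2022) give a similar explanation, and subsequent work has turned to algorithms that mix gradients. Both papers leave open the behavior of other gradient corrections, such as primal–dual methods. Two questions result:

1. Is the factor $d$ a property of the iteration (3), or only of its tuning?
2. Does a primal–dual correction remove it?

### 1.2 Major contributions

**1) The dilemma disappears under a periodic schedule** (Theorems 4 and 6). Let $\nu\le m-1$ be the number of distinct nonzero eigenvalues of $I-W$. We give a schedule of period $2\nu+2$ under which each period of (3) reproduces one centralized step, up to an error $O(\sqrt\gamma)$. Decreasing $\gamma$ thus costs no additional rounds. A second schedule uses only the spectral gap.

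**2) Arbitrary Lipschitz regularizers** (Theorem 7). If one agent adds a tiny random perturbation once per period, the same mechanism works for all smooth losses and every Lipschitz convex regularizer.

**3) Constant stepsizes are slow, with or without correction** (Theorem 9). We prove a lower bound nearly linear in $d$ for (3), PG-EXTRA and NIDS. It holds on every network, for every constant stepsize. We also prove an $\Omega(\sqrt{d/n})$ bound for consensus ADMM.

In the table, $T=O(\kappa\log(1/\varepsilon))$ is the centralized iteration count, $\kappa$ is the condition number of the design, and $1-\rho$ is the spectral gap. The quantity $D$ is polynomial in the problem parameters.

| Method | Stepsize | Rounds | Reference |
|---|---|---|---|
| Penalty method | constant | $O(T\,dm\log m/(1-\rho))$ | Ji et al. (2023a) |
| Adapt-then-combine | constant | $\tilde O(T\log(dm)/(1-\rho))$ | Ji et al. (2023b) |
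| Gradient tracking | constant | $O(T\log(m\kappa)/(1-\rho))$ | Maros et al. (2022) |
| (3), PG-EXTRA, NIDS | any constant | $\Omega(d/(n\sqrt{\log d}))$ | Theorem 9 |
| (3) | periodic | $(2\nu+2)T\le2mT$ | Theorem 6(a) |
| (3) | periodic | $O(T^3\log D/\sqrt{1-\rho})$ | Theorem 6(b) |
| (3), perturbed | periodic | $O(T\log D/\sqrt{1-\rho})$ | Corollary 8 |

### 1.3 Related works

**Sparse regression over networks.** The fast methods of Ji et al. (2023b), Maros et al. (2022) and Maros and Scutari (2022) average gradient information before the proximal step. The last of these also accelerates the dependence on $\kappa$, which we do not attempt. Repeated gossip between gradient steps (Berahas et al., 2019) is unavailable in (3), where every round applies a local gradient, the penalty and a threshold in fixed proportions.

**Long steps.** Alternating short and long steps is classical for stiff differential equations (Gear and Kevrekidis, 2003). It gives logarithmic dependence on the ratio of scales for quadratics with a bimodal spectrum (Oymak, 2021) and for smooth objectives with non-interacting components (Kelner et al., 2022). These are the closest precedents for our schedule. Problem (2) is nonsmooth and lacks strong convexity, and its regularizer couples the two scales.

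We also borrow two averaging tools: finite-time consensus (Kibangou, 2011) and the stable ordering of Chebyshev steps (Lebedev and Finogenov, 1971; Agarwal et al., 2021).

**Lower bounds.** Alghunaim et al. (2021) obtain dimension-dependent lower bounds from worst-case regularizers that differ between agents. Ours concern a common $\ell_1$ regularizer and typical data. For Douglas–Rachford splitting in basis pursuit, Demanet and Zhang (2016) relate the eventual rate to the angle between the support and the null space of the design. Similar geometry underlies Theorem 9.

### 1.4 Notation and paper organization

Section 2 gives the setting, Section 3 the upper bounds, and Section 4 the lower bounds. Proofs are in the appendix.

Bold letters denote vectors in $\mathbb R^{md}$ stacked over agents. We write $u_{\rm av}=\frac1m\sum_iu_i$, $\mathbf u_\perp=\mathbf u-1\otimes u_{\rm av}$ and $\nabla f(\mathbf u)=(\nabla f_i(u_i))_i$. The pooled data are $X,y,w$. Norms are Euclidean or operator norms unless marked. For $J\subseteq[d]$, $\|\mathbf u\|_J^2=\sum_i\sum_{j\in J}u_{ij}^2$. The symbols $c,c_0,c_1,\dots$ denote positive universal constants.

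## 2 Setup and Background

### 2.1 Problem setting

**Assumption 1.** The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, with $d\ge2$, $\lambda_{\max}(\Sigma)=1$ and $\lambda_{\min}(\Sigma)=1/\kappa$. The noise $w\sim\mathcal N(0,I_N)$ is independent of $X$. The signal is $s$-sparse with $\|\theta^*\|\le B$.

The two normalizations are obtained by rescaling. Put $\zeta=\max_j\Sigma_{jj}\in[1/\kappa,1]$.

**Lemma 1** (Raskutti et al., 2010; Agarwal et al., 2012). *Under Assumption 1, with probability at least $1-e^{-c_0N}$, all $v\in\mathbb R^d$ satisfy*
$$\frac{\|v\|^2}{2\kappa}-\tau\|v\|_1^2\le\frac{\|Xv\|^2}N\le2\|v\|^2+\tau\|v\|_1^2,\qquad\tau=c_1\zeta\frac{\log d}N.\tag{4}$$

Our benchmark is the centralized iteration with regularization levels $\lambda_k>0$:
$$x^0=0,\qquad\psi^k=x^k-\eta\nabla F(x^k),\qquad x^{k+1}=S_{\eta\lambda_k}(\psi^k).\tag{5}$$

### 2.2 Network setting

**Assumption 2.** The matrix $W$ is symmetric and stochastic, $w_{ij}=0$ for distinct non-adjacent agents, and $\rho=\|W-11^\top/m\|<1$.

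The nonzero eigenvalues of $V$ then lie in $[1-\rho,2]$.

**Definition 2.** Given $h_1,\dots,h_K>0$, set $h_{K+t}=h_t$ and $P_{a:b}=\prod_{t=a}^b(I-h_tV)$. The list is *$(\gamma,A)$-mixing* if
$$\|P_{1:K}\mathbf u_\perp\|\le\gamma\|\mathbf u_\perp\|\ \text{ for all }\mathbf u,\qquad\sum_{t=1}^{2K}h_t\le A,\qquad\|P_{a:b}\|\le A\ \text{ for }1\le a\le b\le2K.$$

**Lemma 3.** *Let $0<\gamma\le1/2$ and $\ell=\lceil\log_2(1/\gamma)\rceil$.*

*(a) The reciprocals of the distinct nonzero eigenvalues of $I-W$ form a $(\gamma,A)$-mixing list (the spectral list), with $K=\nu$ and $A=(2/(1-\rho))^{2\nu}$.*

*(b) There is a $(\gamma,A)$-mixing list depending only on $\rho$ and $\gamma$ (the Chebyshev list), with $K\le2\ell(1-\rho)^{-1/2}$ and $A=32\ell(1-\rho)^{-3/2}$.*

*Proof.* See Appendix A.

## 3 The Penalty Method with Long Steps

### 3.1 The schedule

Fix a $(\gamma,A)$-mixing list. A *cycle* consists of $2K+2$ iterations of (3), with stepsizes
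$$\underbrace{\sqrt\gamma}_{\text{offset step}},\qquad\underbrace{\gamma h_1,\ \dots,\ \gamma h_{2K}}_{\text{relaxation}},\qquad\underbrace{\eta}_{\text{long step}}.\tag{6}$$
Cycle $k=0,1,\dots$ uses the level $\lambda_k$ throughout. For $W=11^\top/m$, the spectral list gives the schedule $\sqrt\gamma,\gamma,\gamma,\eta$.

To see the mechanism, let
$$p(\boldsymbol\theta)=\nabla f(\boldsymbol\theta)+V\boldsymbol\theta/\gamma$$
be the gradient of the smooth part of (2). During relaxation the average iterate barely moves. The disagreement, of order $\gamma$, settles so that $p_i$ plus the local subgradient is the same at all agents. If the subgradients agree, then $p_i\approx\nabla F$ for every $i$. The disagreement then stores the gradient correction, much as a penalty residual estimates a Lagrange multiplier (Hestenes, 1969).

The obstacle is that at a sparse point most coordinates lie at the kink of the $\ell_1$ norm, where subgradients differ between agents. The offset step moves those coordinates by order $\sqrt\gamma$. This is negligible for the loss but large compared with the disagreement, so after averaging all agents see the same signs. The long step then returns the inactive coordinates to exactly zero.

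### 3.2 Tracking the centralized trajectory

We say that (5) has *margin* $\delta\in(0,1]$ up to time $T$ if, for all $k<T$ and $j\in[d]$:

- **(M1)** $\big||\psi_j^k|-\eta\lambda_k\big|\ge\delta$;
- **(M2)** either $\max_i|\partial_jf_i(x^k)|\le\lambda_k-\delta$, or $\big|\frac1m\sum_iS_{\lambda_k}(\partial_jf_i(x^k))\big|\ge\delta$.

For a $G$-Lipschitz regularizer, call $M\ge10$ *admissible at $x$* if it bounds:

- the numbers $A$, $\eta$ and $\sqrt{md}$;
- the Lipschitz constants of all $\nabla f_i$;
- $\|\nabla f(\mathbf u)\|+G\sqrt m$, whenever $\|\mathbf u-1\otimes x\|\le1$.

For $\lambda_k\|\cdot\|_1$ we take $G=\lambda_k\sqrt d$.

**Theorem 4.** *Let Assumption 2 hold and let the $f_i$ be any functions with Lipschitz gradients. Suppose that (5) has margin $\delta$ up to time $T$, that $M$ is admissible at $x^0,\dots,x^{T-1}$, and that $\sqrt\gamma\,M^{3T+9}\le\delta/2$. Then (3) with schedule (6) satisfies*
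$$\big\|\boldsymbol\theta^t-1\otimes x^{\lfloor t/(2K+2)\rfloor}\big\|\le\sqrt\gamma\,M^{3T+9}\qquad\text{for all }t\le(2K+2)T.$$

*Proof.* See Appendix B.

The margin condition is not automatic, because $x^k$ depends on the same data as the gradients. It holds once the single number $\eta$ is drawn at random.

**Proposition 5.** *In model (1), fix $\theta^*$, the levels $\lambda_k$, and any design with $\min_{i,j}|(X_i)_{1j}|\ge a_0$, where $a_0\in(0,1]$. Let $w\sim\mathcal N(0,I_N)$ and $\eta\sim{\rm Unif}[1/4,1/2]$ be independent. With probability at least $1-1/d$, iteration (5) has margin $\delta=(a_0/N)(2mdT)^{-c_2T^2}$ up to time $T$.*

*Proof.* See Appendix C.

### 3.3 Convergence to statistical precision

Given $\lambda\ge6\sqrt{\zeta\log d/N}$, set
$$\lambda_k=\max\Big\{\lambda,\ 32\sqrt\tau B\Big(1-\frac1{16\kappa}\Big)^k\Big\},\quad T=\Big\lceil16\kappa\log\Big(2+\frac B{\kappa\lambda\sqrt s}\Big)\Big\rceil,\quad D=\frac{dN(2+B+\lambda)}{1-\rho}.\tag{7}$$

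**Theorem 6.** *Let Assumptions 1 and 2 hold, with $N\ge c_3\kappa^2\zeta s\log d$. Draw $\eta\sim{\rm Unif}[1/4,1/2]$ independently of the data. Run $T$ cycles of (3), (6) with the levels (7), in either of two ways:*

*(a) with the spectral list and any $\gamma\le D^{-c_4T(T+\nu)}$, which takes $(2\nu+2)T\le2mT$ rounds;*

*(b) with the Chebyshev list and $\gamma=D^{-c_4T^2}$, which takes $O(T^3\log D/\sqrt{1-\rho})$ rounds.*

*With probability at least $1-8/d$, the final iterate satisfies*
$$\max_i\|\theta_i-\theta^*\|\le36\,\kappa\lambda\sqrt s.\tag{8}$$

*Proof.* See Appendix D.

For $\lambda\asymp\sqrt{\zeta\log d/N}$, the square of (8) is the centralized bound $O(\kappa^2\zeta s\log d/N)$. Three comments follow.

**(i) Communication.** Under (a), each link carries $O(\nu Td)$ numbers, in place of a quantity of order $d^2$. No condition is placed on $n$.

**(ii) A fixed objective.** If $\lambda\ge32\sqrt\tau B$, then $\lambda_k\equiv\lambda$ and only the stepsize varies. For bounded signal-to-noise ratio, this holds with $\lambda$ of the optimal order. For arbitrarily large $B$, (7) is the usual continuation from above (Xiao and Zhang, 2013). It replaces the ball constraint and the bound on $\|\theta^*\|_1$ in Ji et al. (2023a).

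**(iii) Sample size.** Our condition has one more factor of $\kappa$ than theirs. It says that the centralized error bound is below a constant multiple of the noise variance.

### 3.4 Arbitrary Lipschitz regularizers

Replace $\lambda\|\cdot\|_1$ by a convex $G$-Lipschitz function $r$, and $S_{\beta\lambda}$ by ${\rm prox}_{\beta r}$. Examples include group norms, total variation and the nuclear norm. In a *perturbed cycle*, the offset step is replaced by agent 1 adding $m\xi$ to its iterate, where $\xi$ is uniform on $[-\sqrt\gamma,\sqrt\gamma]^d$.

**Theorem 7.** *Let Assumption 2 hold and let the $f_i$ have Lipschitz gradients. Let $M$ be admissible at $x=\theta_{\rm av}$. Suppose $\|\boldsymbol\theta_\perp\|\le\epsilon\le1/(4M)$ and $\gamma\le\epsilon^4M^{-26}$. With probability at least $1-\epsilon$, a perturbed cycle maps $\boldsymbol\theta$ to a point $\boldsymbol\theta^+$ with*
$$\big\|\boldsymbol\theta^+-1\otimes{\rm prox}_{\eta r}(x-\eta\nabla F(x))\big\|\le\epsilon.$$

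No margin is needed. The conclusion gives $\|\boldsymbol\theta^+_\perp\|\le\epsilon$, so the theorem can be iterated.

**Corollary 8.** *In the setting of Theorem 6, $T$ perturbed cycles with the Chebyshev list and $\gamma=D^{-c_5}$ achieve (8) with probability at least $1-8/d$. They take $O(T\log D/\sqrt{1-\rho})$ rounds.*

*Proofs.* See Appendix E.

## 4 Lower Bounds for Constant Stepsizes

Fix $C\ge1$. A *corrected scheme* is a recursion
$$\boldsymbol\theta^{t+1}=S_{\beta\lambda}\Big(\sum_{l=0}^t\big[\mathsf A_{tl}\boldsymbol\theta^l-\beta\,\mathsf B_{tl}\nabla f(\boldsymbol\theta^l)\big]\Big),\qquad\boldsymbol\theta^0=0.\tag{9}$$
Its coefficients are $m\times m$ matrices of norm at most $C$, acting on the agent index. We require that:

- $1^\top\mathsf A_{tt}=1^\top$, and $1^\top\mathsf A_{tl}=0$ for $l<t$;
- $\mathsf B_{tt}$ is symmetric positive semidefinite, with diagonal entries at least $1/C$.

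With $\tilde W=(I+W)/2$, summing the recursions of PG-EXTRA (Shi et al., 2015) and NIDS (Li et al., 2019) gives the following arguments of $S_{\beta\lambda}$, respectively:
$$\tilde W\boldsymbol\theta^t-\beta\nabla f(\boldsymbol\theta^t)-(I-\tilde W)\sum_{l\le t}\boldsymbol\theta^l,$$
$$\tilde W\big(\boldsymbol\theta^t-\beta\nabla f(\boldsymbol\theta^t)\big)-(I-\tilde W)\Big(\sum_{l\le t}\boldsymbol\theta^l+\beta\nabla f(0)\Big).$$
Both are corrected schemes with $C=2$. We also consider consensus ADMM (Boyd et al., 2011), started at zero:
$$\theta_i^{t+1}={\rm prox}_{\beta f_i}(z^t-u_i^t),\quad z^{t+1}=S_{\beta\lambda}(\theta_{\rm av}^{t+1}+u_{\rm av}^t),\quad u_i^{t+1}=u_i^t+\theta_i^{t+1}-z^{t+1}.$$

**Theorem 9.** *Let Assumption 1 hold with $\Sigma=I$, $\|\theta^*\|=1$, $s\le N$ and $d>144N$. Call $\boldsymbol\theta$ accurate if $\frac1m\sum_i\|\theta_i-\theta^*\|^2\le1/4$. With probability at least $1-c_6e^{-c_7N}$, the following hold simultaneously for all networks and all $\beta,\gamma,\lambda>0$.*

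*(a) For (3) with arbitrary positive stepsizes, and for (9) with $\beta_l=\beta$, the iterate $\boldsymbol\theta^t$ is accurate only if $\lambda\sum_{l<t}\beta_l\ge1/(12\sqrt N)$.*

*(b) Let $\lambda\le1/(12C\sqrt n)$. For (3) with a constant stepsize (taking $C=1$), and for every corrected scheme, $\boldsymbol\theta^t$ is accurate only if*
$$t\ge\frac{d}{7200\,C^4\,n\,\lambda\sqrt N}.$$

*(c) For consensus ADMM, $\|z^t-\theta^*\|\le1/2$ only if $t\ge\sqrt{d/(32n)}$.*

*Proof.* See Appendix F.

Take $\lambda=c\sqrt{\log d/N}$ with $c$ large, $N\gtrsim s\log d$ and $m\gtrsim\log d$. Theorems 6 and 9 then apply to the same data, regularization level and starting point. With any constant stepsize, (3), PG-EXTRA and NIDS need $\Omega(d/(n\sqrt{\log d}))$ rounds merely to halve the initial error. With schedule (6), iteration (3) reaches centralized accuracy in $O(\nu\log N)$ rounds.

## 5 Concluding Remarks

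The factor $d$ in penalized distributed regression comes from the stepsize rule. The penalty term can carry the same information as a tracking variable, and a long step at the right moment uses it. Primal–dual corrections with a constant stepsize still pay the factor $d/n$, up to a logarithm.

The results have limits. They assume a static network and exact arithmetic, and our values of $\gamma$ are too small to recommend in practice. We do not know whether $T^3$ in Theorem 6(b) can be reduced to $T$ without perturbations. Theorem 9 does not cover side constraints, continuation, or ADMM variants that solve a local LASSO in each round.

## Appendix

### A Proof of Lemma 3

(a) The product $P_{1:K}$ annihilates every eigenvector of $V$ with nonzero eigenvalue. Each $h_t$ is at most $1/(1-\rho)$, so each factor has norm at most $2/(1-\rho)$.

(b) Put $g=1-\rho$, and let $k_0<2g^{-1/2}$ be the least power of two with $k_0^2g\ge1$. The map $x=(2+g-2\mu)/(2-g)$ sends $\mu\in[g,2]$ onto $[-1,1]$ and sends $\mu=0$ to a point $x_0\ge1+g$. With $\mathcal T_k$ the Chebyshev polynomials and $\phi\in(0,\pi)$, define
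$$R_{k,\phi}(x)=\frac{\mathcal T_k(x)-\cos\phi}{\mathcal T_k(x_0)-\cos\phi}.$$
Since $\mathcal T_{2k}=2\mathcal T_k^2-1$, we have $R_{2k,\phi}=R_{k,\pi-\phi/2}\,R_{k,\phi/2}$.

Splitting $R_{k_0,\pi/2}$ repeatedly in this order gives a binary tree whose leaves are factors $1-h\mu$, with $1/h\in[g,2]$. The leaves, read from left to right, form a *block*. On $[-1,1]$ their product has sup norm $1/\mathcal T_{k_0}(x_0)\le1/(1+k_0^2g)\le1/2$. Take $\ell$ blocks as the list. The first two requirements of Definition 2 follow.

It remains to bound products of consecutive leaves. A node has sup norm at most $(1+|\cos\phi|)/(1-\cos\phi)$. This is $1$ if $\phi\ge\pi/2$, and at most $4/\phi^2$ otherwise. A proper prefix of a node is a product of left children, so it has norm at most $1$.

We claim that every suffix of the node $(k,\phi)$ has norm at most $k^3\pi^2/\phi^2$. This holds for $k=1$. A suffix of $(2k,\phi)$ contained in the right child has norm at most $4k^3\pi^2/\phi^2$. Any other suffix is a suffix of the left child times the whole right child, and has norm at most $4k^3\cdot16/\phi^2\le(2k)^3\pi^2/\phi^2$. This proves the claim.

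Every node has $\phi\ge\pi k/(2k_0)$, so every suffix has norm at most $4k_0^3$. Any consecutive product consists of a suffix of a node, some whole blocks, and a proper prefix of a node. Its norm is thus at most $4k_0^3\le A$. ∎

### B Proof of Theorem 4

We first analyze the relaxation for a general convex $G$-Lipschitz regularizer $r$. Each step can be written
$$\mathbf u^+=\mathbf u-\beta\big(p(\mathbf u)+\mathbf z^+\big),\qquad z_i^+\in\partial r(u_i^+),\qquad\|\mathbf z^+\|\le G\sqrt m.\tag{10}$$

**Lemma 10.** *Let $M$ be admissible at $x$. Suppose $\|\mathbf u^0-1\otimes x\|\le e$ and $Me+\gamma M^3\le1$. Let $\mathbf u^t,\mathbf z^t$, for $1\le t\le2K$, be generated by (10) with stepsizes $\gamma h_t$. Put $v=u^0_{\rm av}$. Then:*

*(i) $\|\mathbf u^t-1\otimes x\|\le Me+\gamma M^3$ for all $t\le2K$;*

*(ii) $\|\mathbf u^t-1\otimes v\|\le2\gamma M^3$ for $K\le t\le2K$;*

*(iii) for every $J\subseteq[d]$, with $\omega_J=\max_{K<t\le2K}\|\mathbf z^t_\perp\|_J$,*
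$$\big\|\mathbf u^{2K}-\eta p(\mathbf u^{2K})-1\otimes(v-\eta\nabla F(v))\big\|_J\le\gamma M^8+2M^3\omega_J.$$

*Proof.* Unrolling (10) gives
$$\mathbf u^t=P_{1:t}\mathbf u^0-\gamma\sum_{l=1}^th_lP_{l+1:t}\big(\nabla f(\mathbf u^{l-1})+\mathbf z^l\big).$$
If the earlier iterates lie within distance $1$ of $1\otimes x$, the second term has norm at most $\gamma M^3$. Since $P_{1:t}$ fixes $1\otimes x$, (i) follows by induction. For $t\ge K$,
$$\|P_{1:t}\mathbf u^0-1\otimes v\|=\|P_{K+1:t}P_{1:K}\mathbf u^0_\perp\|\le M\gamma e\le\gamma,$$
which gives (ii).

For (iii), put $\mathbf g=\nabla f(1\otimes v)$ and $\mathbf q^t=\mathbf g+V\mathbf u^t/\gamma$. Then $q^t_{\rm av}=\nabla F(v)$ and
$$\mathbf q^t=(I-h_tV)\mathbf q^{t-1}-h_tV\big(\nabla f(\mathbf u^{t-1})-\mathbf g+\mathbf z^t_\perp\big).$$
By (ii), $\|\mathbf q^K\|\le5M^3$, and $\|\nabla f(\mathbf u^t)-\mathbf g\|\le2\gamma M^4$ for $t\ge K$. The matrices in this recursion act on each coordinate $j$ separately. Unrolling from $K$ to $2K$ therefore gives
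$$\|\mathbf q^{2K}_\perp\|_J\le5\gamma M^3+2M^2(2\gamma M^4+\omega_J).$$
The left side of (iii) is at most $2\gamma M^3+M(2\gamma M^4+\|\mathbf q^{2K}_\perp\|_J)$. Since $M\ge10$, (iii) follows. ∎

Now put $e_k=\sqrt\gamma M^{3k+9}$, so that $e_k\le\delta/2$ for $k\le T$. We show by induction that the iterate $\boldsymbol\theta$ at the start of cycle $k$ satisfies:

- **(I1)** $\|\boldsymbol\theta-1\otimes x^k\|\le e_k$;
- **(I2)** $\|\boldsymbol\theta_\perp\|\le\gamma M^8$;
- **(I3)** if $x_j^k=0$, then $\theta_{ij}=0$ for all $i$.

These hold for $k=0$. Assume them for some $k<T$.

**Step 1: The iterates stay close.** Let $\mathbf u^0$ be the result of the offset step. By (10) and (I2),
$$\|\mathbf u^0-\boldsymbol\theta\|\le\sqrt\gamma(M+2M^8)\le e_k.$$
Lemma 10 applies with $x=x^k$ and $e=2e_k$. Thus $\boldsymbol\theta,\mathbf u^0,\dots,\mathbf u^{2K}$ all lie within $4Me_k\le e_{k+1}$ of $1\otimes x^k$. At these points each local partial derivative differs from its value at $x^k$ by at most $4M^2e_k\le\delta/2$.

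**Step 2: Coordinates that never move.** Suppose $x_j^k=0$ and the first alternative of (M2) holds. By (I3), coordinate $j$ starts at zero for every agent. While it is zero, its penalty gradient vanishes, and its local partial derivatives are below $\lambda_k$ in magnitude. It therefore stays zero for the entire cycle, including the long step. Also $x_j^{k+1}=0$. Let $J$ be the set of all other coordinates.

**Step 3: The signs agree on $J$.** Let $j\in J$ and $v=u^0_{\rm av}$.

If $x_j^k\ne0$, then (M1) at time $k-1$ gives $|x_j^k|\ge\delta$, so $|v_j|\ge\delta/2$.

If $x_j^k=0$, then (I3) gives $u_{ij}^0=-\sqrt\gamma\,S_{\lambda_k}(\partial_jf_i(\theta_i))$. The second alternative of (M2) and Step 1 yield $|v_j|\ge\sqrt\gamma\,\delta/2$.

In both cases $|v_j|>2\gamma M^3$. By Lemma 10(ii), $u_{ij}^t$ has the sign of $v_j$ for all $i$ and all $t\ge K$. Hence $z_{ij}^t=\lambda_k\,{\rm sign}(v_j)$, and $\omega_J=0$.

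**Step 4: The long step.** By Lemma 10(iii), on $J$ the argument of the threshold is within $\gamma M^8$ of $1\otimes(v-\eta\nabla F(v))$. Thresholding is nonexpansive and preserves consensus. With Step 2, this proves (I2) for $k+1$.

On $J$, the same argument is within $\gamma M^8+2(1+M^2)e_k\le e_{k+1}$ of $1\otimes\psi^k$. This proves (I1).

If $j\in J$ and $x_j^{k+1}=0$, then $|\psi_j^k|\le\eta\lambda_k-\delta$ by (M1). Since $e_{k+1}\le\delta/2$, every agent thresholds coordinate $j$ to zero. This proves (I3).

The theorem follows from (I1) and Step 1. ∎

### C Proof of Proposition 5

Fix an agent $i$. Let $a$ be the first row of $X_i$ and $\xi$ the first entry of $w_i$. Condition on all other noise entries. With $H_l=X_l^\top X_l/n$ and $H=X^\top X/N$, there are fixed vectors $b_l,b$ such that
$$\nabla f_l(x)=H_lx-b_l-1_{\{l=i\}}\xi a/n,\qquad\nabla F(x)=Hx-b-\xi a/N.$$

**Step 1: Counting patterns.** The *pattern* of $(\eta,\xi)$ records the signs, in $\{-,0,+\}$, of
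$$\psi_j^k\pm\eta\lambda_k\quad\text{and}\quad\partial_jf_l(x^k)\pm\lambda_k\qquad(k<T,\ j\in[d],\ l\in[m]).$$
Given the signs before time $k$, each threshold acts as a fixed map that either shifts a coordinate or zeroes it. Thus $x^k=u^k(\eta)+\xi v^k(\eta)$, for vector polynomials $u^k,v^k$ of degree at most $k$. The quantities tested at time $k$ are then at most $4md$ polynomials, of total degree at most $2T$.

A family of $q\ge2$ polynomials of degree at most $\Delta$ in two variables takes at most $(4e\Delta q)^2$ sign vectors (Warren, 1968; Goldberg and Jerrum, 1995). Applying this at each time shows that there are at most $(90mdT)^{2T}$ patterns.

**Step 2: A nonzero coefficient.** Fix a pattern. The coefficient of $\xi$ in $\psi^k$ is $(I-\eta H)v^k+\eta a/N$, and $v^{k+1}$ is obtained from it by zeroing some coordinates. By induction, $v^k(0)=0$ and $(v_j^k)'(0)=n_{jk}a_j/N$ for integers $n_{jk}\ge0$.

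Consider the following polynomials attached to the pattern:

- $\psi_j^k\pm\eta\lambda_k$;
- $\partial_jf_i(x^k)\pm\lambda_k$;
- $\frac1m\sum_lS_{\lambda_k}(\partial_jf_l(x^k))$, included only if the pattern has $|\partial_jf_i(x^k)|>\lambda_k$.

Each has the form $P=P_0(\eta)+\xi\,\eta^\iota P_1(\eta)$, with $\iota\in\{0,1\}$ and $\deg P_1\le T$. The respective values of $P_1(0)$ are $(n_{jk}+1)a_j/N$, $-a_j/n$ and $-a_j/N$. In all cases $|P_1(0)|\ge a_0/N$.

**Step 3: Small values are unlikely.** Factor $P_1(\eta)=P_1(0)\prod_l(1-\eta/z_l)$ over $\mathbb C$, and let $\epsilon\in(0,1/2]$. Except with probability $8T\epsilon$, we have $|\eta-z_l|\ge\epsilon$ for every root. In that case
$$|1-\eta/z_l|\ge\frac{|\eta-z_l|}{|\eta-z_l|+1/2}\ge\epsilon.$$
The coefficient of $\xi$ in $P$ then has magnitude at least $a_0\epsilon^T/(4N)$. Since $\xi$ is standard normal,
$$\mathbb P(|P|<\delta)\le8T\epsilon+\frac{4N\delta}{a_0\epsilon^T}.\tag{11}$$

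**Step 4: Union bound.** If (M1) or (M2) fails, then for some agent $i$, one of the polynomials of Step 2 for the realized pattern has magnitude below $\delta$. Each agent contributes at most $5dT(90mdT)^{2T}$ polynomials, and this family is determined by the conditioning. We may therefore apply (11) to each of them.

Put $\mathcal N=5mdT(90mdT)^{2T}$ and $\epsilon=1/(16Td\mathcal N)$. For any $\delta\le a_0\epsilon^T/(8Nd\mathcal N)$, the total failure probability is at most $1/d$. The stated $\delta$ meets this bound when $c_2$ is large. ∎

### D Proof of Theorem 6

We first bound the error of the centralized iteration, allowing small inaccuracies. Put $b_k=2B(1-1/(16\kappa))^k$ and $E_k=\max\{b_k,32\kappa\lambda\sqrt s\}$.

**Lemma 11.** *Suppose that (4) holds, $512\kappa\sqrt{\tau s}\le1$, $\|X^\top w\|_\infty\le N\lambda/2$ and $\eta\in[1/4,1/2]$. Let $x^0=0$, and let each $x^{k+1}$ lie within $\lambda/\sqrt{2d}$ of $S_{\eta\lambda_k}(x^k-\eta\nabla F(x^k))$. Then $\|x^k-\theta^*\|\le1.07E_k$ for all $k$. In particular, $\|x^T-\theta^*\|\le35\kappa\lambda\sqrt s$.*

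*Proof.* Put $q=1-1/(8\kappa)$ and define
$$\|v\|_*^2=q\|v\|^2+\tau\|v\|_1^2,\qquad Q(u,v)=u^\top(I-\eta H)v.$$
By (4), $-\frac\tau2\|v\|_1^2\le Q(v,v)\le q\|v\|^2+\frac\tau2\|v\|_1^2$. Polarization gives
$$4Q(u,v)\le q(\|u\|+\|v\|)^2+\tau(\|u\|_1+\|v\|_1)^2\le(\|u\|_*+\|v\|_*)^2.$$
By homogeneity, $Q(u,v)\le\|u\|_*\|v\|_*$.

We prove $\|x^k-\theta^*\|_*\le E_k$ by induction. It holds for $k=0$. Set $\Gamma=\lambda_k/(8\sqrt\tau)$. The hypotheses and (7) give
$$E_k\le\Gamma/2,\qquad\lambda_k\sqrt s\le\Gamma/2,\qquad2\lambda_k\sqrt s\le E_k/(16\kappa).$$
Let $x^+$ be the exact update and $\Delta=x^+-\theta^*$. For some $z\in\partial\|x^+\|_1$,
$$\Delta=(I-\eta H)(x^k-\theta^*)+\eta X^\top w/N-\eta\lambda_kz.$$
Sparsity gives $\langle z,\Delta\rangle\ge\|\Delta\|_1-2\sqrt s\|\Delta\|$. Take the inner product with $\Delta$, and write $\alpha=\|\Delta\|$ and $\ell=\sqrt\tau\|\Delta\|_1$. This yields
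$$\alpha^2+\Gamma\ell\le E_k\|\Delta\|_*+\lambda_k\sqrt s\,\alpha.\tag{12}$$
Since $\|\Delta\|_*\le\alpha+\ell$, we get $\Gamma\ell/2\le\Gamma\alpha-\alpha^2\le\Gamma^2/4$. Hence $\ell\le\Gamma/2$ and $\Gamma\ell\ge\ell^2/q$.

The left side of (12) is therefore at least $\|\Delta\|_*^2/q$, so $\|\Delta\|_*\le qE_k+\lambda_k\sqrt s$. The inaccuracy adds at most $\lambda$ in the norm $\|\cdot\|_*$. Thus
$$\|x^{k+1}-\theta^*\|_*\le qE_k+2\lambda_k\sqrt s\le\big(1-1/(16\kappa)\big)E_k\le E_{k+1}.$$
Finally, $q^{-1/2}\le1.07$ and $b_T\le2\kappa\lambda\sqrt s$. ∎

For large $c_3$, the sample size condition gives $512\kappa\sqrt{\tau s}\le1$, $N\ge\kappa$ and $N\ge c_3\log d$. Consider the following events.

- Inequality (4), which fails with probability at most $1/d$.
- $\max_j\|Xe_j\|^2\le2N\zeta$ and $\|X^\top w\|_\infty\le N\lambda/2$. By chi-squared and Gaussian tail bounds, these fail with probability at most $de^{-N/8}+2d^{-5/4}\le3/d$.
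- $\|X\|_F^2\le Nd^2$ and $\|w\|^2\le Nd$. By Markov's inequality, these fail with probability at most $2/d$.
- $\min_{i,j}|(X_i)_{1j}|\ge1/(md^2\sqrt\kappa)$, which fails with probability at most $1/d$.
- The conclusion of Proposition 5, which, given the previous event, fails with probability at most $1/d$.

Assume all of them. Since $T\le D^{O(1)}$, the margin is at least $D^{-O(T^2)}$. Lemma 11 bounds all $\|x^k\|$ by $D^{O(1)}$, so some $M\le\max\{A,D^{O(1)}\}$ is admissible along (5).

In case (a), $A\le D^{2\nu}$. In case (b), $A\le(1+c_4)D^{O(1)}$. The implied constants do not depend on $c_4$. For large $c_4$, both cases give
$$\sqrt\gamma M^{3T+9}\le\min\{\delta/2,\,1/N\}.$$
Since $1/N\le\kappa\lambda\sqrt s$, Theorem 4 and Lemma 11 imply (8). The round counts follow from Lemma 3. ∎

### E Proofs of Theorem 7 and Corollary 8

We use the fact that a convex function is nearly affine around a random point, in the spirit of Lee et al. (2018).

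After the perturbation, the average is $v=x+\xi$, and Lemma 10 applies with $e=2\epsilon$. Put $\varrho=2\gamma M^3$, $a=2\sqrt d\,\varrho$, and
$$\mathcal D=\sum_{j=1}^d\big[r(v+ae_j)+r(v-ae_j)-2r(v)\big],$$
where $e_j$ are the coordinate vectors.

Along coordinate $j$, the summand has the form $\chi(t)-\chi(t-a)$, with $|\chi|\le Ga$. Its integral over any interval is at most $2Ga^2$. Averaging over $\xi$ gives $\mathbb E\mathcal D\le dGa^2/\sqrt\gamma$.

Take $z_0\in\partial r(v)$ and set $\tilde r(u)=r(v+u)-r(v)-\langle z_0,u\rangle\ge0$. We have $\tilde r(\pm ae_j)\le\mathcal D$. By convexity, $\tilde r\le\mathcal D$ on the $\ell_1$ ball of radius $a$, which contains the Euclidean ball of radius $2\varrho$. Every subgradient of $\tilde r$ on the ball of radius $\varrho$ thus has norm at most $\mathcal D/\varrho$.

Lemma 10(ii) now gives $\omega_{[d]}\le\sqrt m\,\mathcal D/\varrho$, so
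$$\mathbb E\,\omega_{[d]}\le8\sqrt m\,Gd^2M^3\sqrt\gamma\le8M^8\sqrt\gamma.$$
By Lemma 10(iii) and nonexpansiveness of the proximal map, the expected error in Theorem 7 is at most
$$\gamma M^8+16M^{11}\sqrt\gamma+(1+M^2)\sqrt{md\gamma}\le M^{13}\sqrt\gamma\le\epsilon^2.$$
Markov's inequality proves Theorem 7.

For Corollary 8, work on the first three events listed in Appendix D. Take $\epsilon=D^{-c}$, with $c$ large enough that $\epsilon\le\lambda/\sqrt{2d}$ and $T\epsilon\le1/d$.

As long as the preceding cycles satisfy the conclusion of Theorem 7, the averages at the cycle boundaries obey the inexact recursion of Lemma 11. Hence some $M\le\max\{A,D^{O(1)}\}$ is admissible at the current average, where $A\le(1+c_5)D^{O(1)}$. With $c_5=5c$ and $c$ large, the hypotheses of Theorem 7 hold for the next cycle. A union bound over the $T$ cycles and Lemma 11 give (8). ∎

### F Proof of Theorem 9

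Gaussian singular value bounds (Vershynin, 2012, Corollary 5.35) and chi-squared tail bounds give, with the stated probability,
$$\tfrac d2I\preceq XX^\top\preceq2dI,\qquad\|X\theta^*\|^2\le2N,\qquad N\le\|y\|^2\le4N.\tag{13}$$
The rest of the proof is deterministic. Let $Z={\rm diag}(X_1,\dots,X_m)$. Then $\frac d2I\preceq ZZ^\top\preceq2dI$ and $\nabla f(\boldsymbol\theta)=Z^\top(Z\boldsymbol\theta-y)/n$.

**Part (a).** Let $q$ be the projection of $\theta^*$ onto $\ker X$. By (13), $\|\theta^*-q\|^2\le4N/d$. Hence
$$\langle q,\theta^*\rangle\ge3/4,\qquad\|q\|\le1,\qquad\|q\|_1\le\sqrt s+2\sqrt N\le3\sqrt N.$$
In both (3) and (9), $\theta_{\rm av}^{l+1}-\theta_{\rm av}^l$ is a vector in the row space of $X$ plus a vector of $\ell_\infty$ norm at most $\beta_l\lambda$. Therefore
$$\langle q,\theta^t_{\rm av}\rangle\le3\sqrt N\,\lambda\sum_{l<t}\beta_l.$$
Accuracy implies $\|\theta^t_{\rm av}-\theta^*\|\le1/2$, and so $\langle q,\theta^t_{\rm av}\rangle\ge1/4$. This proves (a).

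**Part (b).** Put $\omega=\beta d/n$. If $\omega<600C^4$, the claim follows from (a). Suppose $\omega\ge600C^4$. We show that accuracy at time $t$ would imply
$$t\beta\le12C\sqrt{n/d}.\tag{14}$$
This gives $t\beta\lambda\le1/\sqrt d<1/(12\sqrt N)$, contradicting (a). So no iterate is accurate in this case.

We use two facts. An accurate point has norm at most $\frac32\sqrt m$. Thresholding changes a stacked vector by at most
$$\beta\lambda\sqrt{md}\le\frac{\beta}{12C}\sqrt{\frac{md}n}=\frac\omega{12C}\sqrt{\frac Nd}.\tag{15}$$

*The penalty method.* Put $\mathcal H=Z^\top Z/n+V/\gamma$ and $\mathbf b=Z^\top y/n$. Then
$$\|\mathbf b\|\ge\sqrt{d/2}\,\|y\|/n\ge\sqrt{md/(2n)}.$$
By (15), the iteration reads $\boldsymbol\theta^{t+1}=(I-\beta\mathcal H)\boldsymbol\theta^t+\beta\mathbf b+\mathbf e^t$, with $\|\mathbf e^t\|\le\beta\|\mathbf b\|/8$.

Let $\Pi$ project onto the eigenvectors of $\mathcal H$ with eigenvalue at least $d/(8n)$. A unit vector $\mathbf v\in\ker\Pi$ has $\|Z\mathbf v\|^2\le d/8$, so $|\langle\mathbf b,\mathbf v\rangle|\le\|\mathbf b\|/2$. Thus $\|\Pi\mathbf b\|\ge\frac34\|\mathbf b\|$.

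The numbers $a_t=\|\Pi\boldsymbol\theta^t\|/(\beta\|\mathbf b\|)$ therefore satisfy $a_1\ge5/8$ and
$$a_{t+1}\ge(\omega/8-1)a_t-9/8\ge2a_t\qquad(t\ge1).$$
Hence $a_t\ge t/2$. Accuracy gives $t\beta\le3\sqrt m/\|\mathbf b\|\le3\sqrt{2n/d}$, which implies (14).

*Corrected schemes.* By the Schur product theorem and (13),
$$Z(\mathsf B_{tt}\otimes I_d)Z^\top=(\mathsf B_{tt}\otimes1_n1_n^\top)\circ XX^\top\succeq\frac d{2C}I.$$
Put $R_t=\|Z\boldsymbol\theta^t-y\|/\sqrt d$, so that $R_0\ge\sqrt{N/d}$. From (9) and (15),
$$\|\boldsymbol\theta^{t+1}\|\le C\sum_{l\le t}\|\boldsymbol\theta^l\|+\sqrt2C\omega\sum_{l\le t}R_l+\frac{\omega R_0}{12C},$$
$$R_{t+1}\ge\frac\omega{2C}R_t-2C\omega\sum_{l<t}R_l-\sqrt2C\sum_{l\le t}\|\boldsymbol\theta^l\|-\Big(\frac\omega{8C}+1\Big)R_0.$$

We claim that $R_{t+1}\ge\frac\omega{4C}R_t$ and $\|\boldsymbol\theta^{t+1}\|\le5C\omega R_t$ for all $t$. If this holds before time $t$, then
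$$R_0\le R_t,\qquad\sum_{l<t}R_l\le\frac{8C}\omega R_t,\qquad\sum_{l\le t}\|\boldsymbol\theta^l\|\le40C^2R_t.$$
Substituting gives
$$\|\boldsymbol\theta^{t+1}\|\le(40C^3+3C\omega)R_t,\qquad R_{t+1}\ge\Big(\frac{3\omega}{8C}-74C^3\Big)R_t.$$
Since $\omega\ge600C^4$, the claim follows by induction.

Consequently $R_t\ge(\omega/(4C))^tR_0\ge\frac{t\omega}{4C}\sqrt{N/d}$. Accuracy gives $R_t\le\sqrt2\|\boldsymbol\theta^t\|+R_0\le3\sqrt m$, and (14) follows.

**Part (c).** Put $\mathbf v^t=1\otimes z^t+\mathbf u^t$. The map $\mathcal P(\mathbf v)=1\otimes S_{\beta\lambda}(v_{\rm av})$ is the proximal map of a convex function. We have $1\otimes z^t=\mathcal P(\mathbf v^t)$ and
$$\mathbf v^{t+1}=\tfrac12\big[I+(2\,{\rm prox}_{\beta f}-I)(2\mathcal P-I)\big]\mathbf v^t,$$
where ${\rm prox}_{\beta f}$ acts agent by agent. This map is nonexpansive and $\mathbf v^0=0$, so $\|\mathbf v^t\|\le t\|\mathbf v^1\|$. Moreover,
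$$\|\mathbf v^1\|=\big\|Z^\top(ZZ^\top+\tfrac n\beta I)^{-1}y\big\|\le\sqrt{8N/d}.$$
Thus $\|z^t\|\le\|\mathbf v^t\|/\sqrt m\le t\sqrt{8n/d}$. The required accuracy forces $\|z^t\|\ge1/2$, which proves (c). ∎

## References

- A. Agarwal, S. Negahban, M. Wainwright (2012). Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.* 40.
- N. Agarwal, S. Goel, C. Zhang (2021). Acceleration via fractal learning rate schedules. arXiv:2103.01338.
- S. Alghunaim, E. Ryu, K. Yuan, A. Sayed (2021). Decentralized proximal gradient algorithms with linear convergence rates. *IEEE Trans. Automat. Control* 66.
- A. Berahas, R. Bollapragada, N. Keskar, E. Wei (2019). Balancing communication and computation in distributed optimization. *IEEE Trans. Automat. Control* 64.
- S. Boyd, N. Parikh, E. Chu, B. Peleato, J. Eckstein (2011). Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.* 3.
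- L. Demanet, X. Zhang (2016). Eventual linear convergence of the Douglas–Rachford iteration for basis pursuit. *Math. Comp.* 85.
- C. Gear, I. Kevrekidis (2003). Projective methods for stiff differential equations: problems with gaps in their eigenvalue spectrum. *SIAM J. Sci. Comput.* 24.
- P. Goldberg, M. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18.
- M. Hestenes (1969). Multiplier and gradient methods. *J. Optim. Theory Appl.* 4.
- Y. Ji, G. Scutari, Y. Sun, H. Honnappa (2023a). Distributed sparse regression via penalization. *JMLR* 24; arXiv:2111.06530.
- Y. Ji, G. Scutari, Y. Sun, H. Honnappa (2023b). Distributed (ATC) gradient descent for high dimension sparse regression. *IEEE Trans. Inform. Theory* 69.
- J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan (2022). Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales. *COLT*; arXiv:2111.03137.
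- A. Kibangou (2011). Finite-time average consensus based protocol for distributed estimation over AWGN channels. *IEEE CDC*.
- V. Lebedev, S. Finogenov (1971). Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Comput. Math. Math. Phys.* 11.
- Y. T. Lee, A. Sidford, S. Vempala (2018). Efficient convex optimization with membership oracles. *COLT*.
- Z. Li, W. Shi, M. Yan (2019). A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates. *IEEE Trans. Signal Process.* 67.
- M. Maros, G. Scutari (2022). Acceleration in distributed sparse regression. *NeurIPS*.
- M. Maros, G. Scutari, Y. Sun, G. Cheng (2022). Decentralized sparse linear regression via gradient-tracking. arXiv:2201.08507, revised 2024.
- S. Oymak (2021). Provable super-convergence with a large cyclical learning rate. *IEEE Signal Process. Lett.* 28.
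- G. Raskutti, M. Wainwright, B. Yu (2010). Restricted eigenvalue properties for correlated Gaussian designs. *JMLR* 11.
- W. Shi, Q. Ling, G. Wu, W. Yin (2015). A proximal gradient algorithm for decentralized composite optimization. *IEEE Trans. Signal Process.* 63.
- R. Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press.
- H. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
- L. Xiao, T. Zhang (2013). A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.* 23.
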